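# Generation of Nonexpansive Semigroups by Accretive Operators on Convex Subsets of Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that every strongly continuous semigroup of nonexpansive mappings on a closed convex subset $C$ of a reflexive real Banach space is generated, through the exponential formula, by an accretive operator $A$ with $\overline{D(A)}=C\subset\bigcap_{r>0}R(I+rA)$. The space need not be smooth, strictly convex or separable. As applications, we show that the infinitesimal generator of such a semigroup is densely defined and determines the semigroup. When the space is reflexive and smooth, we also show that every nonexpansive retract of $C$ is a sunny nonexpansive retract, and that the variational inequality of the viscosity method with a Meir–Keeler contraction has exactly one solution on it.

**Keywords** Accretive operator · Nonexpansive semigroup · Nonlinear Hille–Yosida theorem · Sunny nonexpansive retraction · Reflexive Banach spaces

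**Mathematics Subject Classification** 47H20 · 47H06 · 47H09 · 47J20 · 46B10

## 1 Introduction

In what follows, $X$ is a real Banach space with dual $X^*$, and $C$ is a nonempty, closed and convex subset of $X$. We write $J$ for the normalized duality mapping, which is single-valued exactly when $X$ is smooth. A mapping is *nonexpansive* if it is $1$-Lipschitz. An operator $A\subset X\times X$ is *accretive* if

$$\|x-y\|\le\|x-y+r(u-v)\|,\quad\forall (x,u),(y,v)\in A,\ r>0.\tag{1.1}$$

By Kato's lemma [10], this agrees with the usual definition in terms of $J$. The resolvents $J_r=(I+rA)^{-1}$ of an accretive operator are nonexpansive, and $A$ is *$m$-accretive* if they are defined on all of $X$.

A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $t\mapsto T(t)x$ is continuous on $[0,\infty)$. Its set of common fixed points is denoted by $Fix(\mathcal S)$.

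The two notions are linked by the evolution equation $x'(t)+Ax(t)\ni0$. In 1971, Crandall and Liggett [5] proved that if $A$ is accretive and

$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA),\tag{1.2}$$

then the exponential formula

$$T(t)x=\lim_{n\to\infty}J_{t/n}^{\,n}x\tag{1.3}$$

defines a nonexpansive semigroup on $\overline{D(A)}$.

Condition (1.2) is also a standard hypothesis in the approximation of zeros. Sunthrayuth, Cho and Kumam [19] used it to study the viscosity iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{r_n}x_n,\tag{1.4}$$

where $f$ is a Meir–Keeler contraction and $X$ is reflexive with a weakly continuous duality mapping. The limit is identified by the variational inequality

$$x^*\in D,\qquad\langle f(x^*)-x^*,J(z-x^*)\rangle\le0,\quad\forall z\in D,\tag{1.5}$$

with $D=A^{-1}0$. They treated semigroups by a parallel argument, assuming in addition uniform smoothness, uniform asymptotic regularity and demicompactness. Two existence questions lie behind these results. Does every nonexpansive semigroup on a closed convex subset of a reflexive space come from an operator satisfying (1.2)? Does (1.5) have a solution when the duality mapping is merely single-valued?

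The first question is the nonlinear Hille–Yosida problem; see, for example, its formulation by Ha and Jung [9]. In Hilbert spaces, it was settled by Kōmura [11], together with Crandall and Pazy [7]. Crandall and Liggett [6] treated finite-dimensional spaces. In 1978, Baillon [1] solved it in uniformly smooth spaces, and Reich [16, 17] later reached reflexive spaces with a uniformly Gâteaux differentiable norm.

The second question concerns the existence of sunny nonexpansive retractions. Here too the classical results rely on uniform differentiability of the norm or on weak continuity of a duality mapping; see [2, 12, 18].

In this paper, we answer the first question affirmatively in every reflexive Banach space (Theorem 3.3). Kōmura's theorem on the density of the domain of the infinitesimal generator follows in the same generality (Theorem 4.1). We answer the second question affirmatively for every nonexpansive retract $D$ of $C$ in a smooth reflexive space (Theorems 5.1 and 6.1). We do not claim that $A$ is unique, or that (1.4) converges in all these spaces.

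The classical method obtains $J_ra$ as the limit, as $h\to0$, of the solutions of $y=\frac{h}{h+r}a+\frac{r}{h+r}T(h)y$. This limit can fail to exist even in dimension three [6]. We instead perturb the semigroup by a pull towards $a$, and we close the perturbed mappings under composition, convex combination and weak limits. We then select a family that these operations reproduce. Theorem 3.1 shows that it obeys the semigroup law, and $J_ra$ is its fixed point.

The reason is as follows. A defect in the semigroup law can be transferred to shorter and shorter time intervals, with almost no loss per unit time. Each transfer leaves behind a direction carrying a random sign. These directions converge weakly to zero in $L^2(\Omega;X)$, whereas the defect keeps their convex combinations away from zero.

The selection step uses the compact convex families of nonexpansive mappings introduced by Bruck [3, 4]. Such families, together with a telescoping replacement of the leaves of a tree, also appear in the recent proof of the fixed point property for reflexive spaces [15]. The theorem of [15] is used here only in Corollary 6.2.

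## 2 Preliminaries

From now on, $X$ is reflexive.

**Lemma 2.1** (Diestel and Uhl [8, Chaps. III–V]) *Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. Then the following hold:*

(i) *every uniformly bounded $X$-valued martingale converges in $L^2(\Omega;X)$;*

(ii) *the dual of $L^2(\Omega;X)$ is $L^2(\Omega;X^*)$;*

(iii) *if an increasing sequence of $\sigma$-algebras $\mathcal F_k$ generates $\mathcal F$, then $\mathbb E(\phi\mid\mathcal F_k)\to\phi$ in $L^2(\Omega;X^*)$ for each $\phi$ in that space.*

For a Lipschitz function $Y$ on $\mathbb R^d$ with values in $X$ or $\mathbb R$, put $G_\sigma Y(\xi)=\mathbb EY(\xi+\sigma\gamma)$, where $\gamma$ is a standard Gaussian vector. Then $G_\sigma Y$ is smooth, $G_\sigma G_\tau=G_{\sqrt{\sigma^2+\tau^2}}$, and $\partial_eG_\sigma Y(\xi)=\sigma^{-1}\mathbb E[(e\cdot\gamma)Y(\xi+\sigma\gamma)]$. Hence, for every direction $e$ of Euclidean length at most one,

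$$\|\partial_eG_\sigma Y(\xi)-\partial_eG_\sigma Y'(\xi)\|\le\sigma^{-1}\sup\|Y-Y'\|.\tag{2.1}$$

If $Y$ is $L$-Lipschitz in each variable, then

$$\|\partial_iG_\sigma Y\|\le L,\qquad\|G_\sigma Y-Y\|\le Ld\sigma.\tag{2.2}$$

For the application to retractions, we allow a discontinuity at $t=0$. A *nonexpansive semiflow* is defined like a nonexpansive semigroup, except that its orbits need only be continuous on $(0,\infty)$ and bounded on $[0,1]$. In this section, $\mathcal S=\{T(t)\}$ is a fixed nonexpansive semiflow on $C$.

Let $\mathbb D=\{1,\frac12,\frac14,\dots\}$. A *system* is a family $F=(F_h)_{h\in\mathbb D}$ of nonexpansive self-mappings of $C$.

**Definition 2.2** A *word* $w$, its *duration* $|w|$ and its *value* $w[F]:C\to C$ are defined recursively.

(1) Each $h\in\mathbb D$ is a word, called a *letter*, with duration $h$ and value $F_h$.

(2) If $w_1,w_2$ are words, then $w_2w_1$ is a word with duration $|w_1|+|w_2|$ and value $w_2[F]\circ w_1[F]$.

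(3) A finite convex combination $\sum\alpha_iw_i$ of words of the same duration, with $\alpha_i>0$, is a word of that duration, with value $\sum\alpha_iw_i[F]$.

We also use the empty word, with duration $0$ and value $I$. Every $w[F]$ is nonexpansive.

A *slot* $b$ of $w$ is an occurrence of a letter $h_b$ in $w$. It has a *weight* $p_b$ and a *prefix* $w_b$. A letter has one slot, with weight $1$ and empty prefix. The slots of $w_2w_1$ are those of $w_1$, together with those of $w_2$ with each prefix multiplied on the right by $w_1$. The slots of $\sum\alpha_iw_i$ are those of the $w_i$, with weights multiplied by $\alpha_i$. We call $b$ *active* on $I_b=[|w_b|,|w_b|+h_b)$. By induction,

$$\sum_bp_b\mathbf 1_{I_b}=\mathbf 1_{[0,|w|)},\qquad\sum_bp_bh_b=|w|.\tag{2.3}$$

**Lemma 2.3** *Let $F,F'$ be systems, let $w$ be a word and let $z\in C$. Put $z_b=w_b[F']z$. Then*

$$\|w[F]z-w[F']z\|\le\sum_bp_b\|F_{h_b}z_b-F'_{h_b}z_b\|.$$

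*Proof* The inequality is clear for letters and passes to convex combinations. For $w=w_2w_1$ and $z'=w_1[F']z$, its left side is at most $\|w_1[F]z-w_1[F']z\|+\|w_2[F]z'-w_2[F']z'\|$, so it passes to products. □

We call a system $F$ a *bounded perturbation* of $\mathcal S$ if $h^{-1}\|F_hz-T(h)z\|$ is bounded on $\mathbb D\times B$ for every bounded $B\subset C$. Apply Lemma 2.3 with $F'_h=T(h)$, noting that $\bigcup_{t\le1}T(t)B$ is bounded. We obtain, for every bounded $B\subset C$, a constant $M$ such that

$$\|w[F]z-T(|w|)z\|\le M|w|,\quad\forall z\in B,\ |w|\le1.\tag{2.4}$$

**Definition 2.4** Let $F=(F^p)$ be an indexed family of bounded perturbations of $\mathcal S$. For a word $g$ with $|g|\in\mathbb D$, put $(g*F)^p_h=g^{h/|g|}[F^p]$ if $h\ge|g|$, and $(g*F)^p_h=T(h)$ otherwise. Define

$$\Pi(F)=\bigcap_{\delta>0}\overline{\{g*F:\ |g|\in\mathbb D,\ |g|\le\delta\}},$$

where the closure refers to weak convergence at each triple $(p,h,z)$.

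We shall often use the following consequence of weak lower semicontinuity of the norm. Suppose that an upper bound for $\|w[F^p]z-w[F^{p'}]z'\|$, or for $\|w[F^p]z-x\|$, holds for all words of duration $h$. Then it also holds with $R^p_h,R^{p'}_h$ in place of $w[F^p],w[F^{p'}]$, for each $R\in\Pi(F)$.

**Lemma 2.5** *The set $\Pi(F)$ consists of families of bounded perturbations of $\mathcal S$, and it contains a family $R$ with $R\in\Pi(R)$.*

*Proof* The first assertion follows from (2.4) and the preceding observation. By reflexivity and Tychonoff's theorem, $\Pi(F)$ is nonempty and compact.

We claim that $R\in\Pi(F)$ implies $\Pi(R)\subset\Pi(F)$. Given a word $w$, finitely many pairs $(p,z)$ and $\varepsilon>0$, there is a word $w'$ with $|w'|=|w|$ and $\|w'[F^p]z-w[R^p]z\|<\varepsilon$ at these pairs. For a letter $h$, this follows from Mazur's theorem in a finite power of $X$, because the words of duration $h$ are closed under convex combinations. The property clearly passes to convex combinations. For $w_2w_1$, we approximate $w_1$ at the pairs $(p,z)$ and $w_2$ at the pairs $(p,w_1[R^p]z)$, and use nonexpansiveness.

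Apply this to a word $g$ with $|g|\in\mathbb D$, at the pairs $(p,g^j[R^p]z)$ for $0\le j<1/|g|$. We get $g'$ with $|g'|=|g|$ and $\|g'^j[F^p]z-g^j[R^p]z\|\le j\varepsilon$ for $j\le1/|g|$. Thus $g*R$ lies in the closure of $\{g'*F:|g'|=|g|\}$, which proves the claim.

Order the sets $\Pi(R)$, $R\in\Pi(F)$, by inclusion. The intersection of a chain contains some $R'$, and $\Pi(R')$ is a lower bound for the chain. By Zorn's lemma, there is a minimal set $\Pi(R')$. Every $R\in\Pi(R')$ then satisfies $\Pi(R)=\Pi(R')\ni R$. □

**Lemma 2.6** *Let $R$ be a single bounded perturbation of $\mathcal S$ with $R\in\Pi(R)$. Let $\mathcal W$ be a finite set of words, let $K\subset C$ be compact and let $\varepsilon,\delta>0$. Then there are finitely many words $g_1,g_2,\dots$ with durations in $\mathbb D$, and weights $\pi_l\in(0,\varepsilon]$ with sum $1$, such that:*

(i) *$|g_1|\le\delta$, and $|g_m|$ does not exceed any letter of $g_l$ when $l<m$;*

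(ii) *if $V^l_t=g_l^{t/|g_l|}[R]$ for multiples $t$ of $|g_l|$, and*

$$\tilde R_h=\sum_l\pi_lV^l_h\quad(h\ge|g_1|),\qquad\tilde R_h=R_h\quad(h<|g_1|),$$

*then $\|w[\tilde R]z-w[R]z\|\le\varepsilon|w|$ for all $w\in\mathcal W$ and $z\in K$.*

*Proof* We may assume that $\delta$ does not exceed any letter occurring in $\mathcal W$. By Lemma 2.3, it suffices to obtain $\|\tilde R_hz-R_hz\|\le\varepsilon\delta$ for these letters $h$ and for $z$ in the compact set $\bigcup_{w\in\mathcal W}\bigcup_bw_b[R]K$. Choose a finite $\varepsilon\delta/3$-net $(z_j)$ in that set.

The tuples $x(g)=((g*R)_hz_j)_{h,j}$ form a bounded subset of a finite power of $X$. This subset is separable, because there are countably many shapes of words and their values depend continuously on the coefficients. Its weak closure is therefore weakly metrizable. Since $R\in\Pi(R)$, we can choose successively an infinite sequence of words satisfying (i) whose tuples converge weakly to $(R_hz_j)_{h,j}$.

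By Mazur's theorem, arbitrarily many disjoint finite blocks of this sequence have convex combinations within $\varepsilon\delta/3$ of the limit in every coordinate. Average at least $1/\varepsilon$ of these combinations and discard the words of weight zero. □

We next join the mappings $V^l$ to one another. Put $\lambda_{lm}=\max\{|g_l|,|g_m|\}$, and let $\mu\in\mathbb D$ with $\mu\ge|g_1|$. Divide $[0,\mu]$ into *cells* of length $\lambda=\lambda_{lm}$. For $l\le m$ and $\theta=(j+\chi)\lambda$, where $0\le j<\mu/\lambda$ is an integer and $0\le\chi\le1$, define

$$W^{lm}_\mu(\theta)=V^l_{\mu-(j+1)\lambda}\circ\big((1-\chi)V^l_\lambda+\chi V^m_\lambda\big)\circ V^m_{j\lambda}.$$

The definitions agree at the common endpoint of two cells. Extend $W^{lm}_\mu$ constantly to $\theta<0$ and to $\theta>\mu$. Define it for $l>m$ by the identity

$$W^{lm}_\mu(\theta)=W^{ml}_\mu(\mu-\theta),\tag{2.5}$$

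which also holds for $l=m$, since $W^{ll}_\mu\equiv V^l_\mu$. In all cases, $W^{lm}_\mu$ goes from $V^l_\mu$ to $V^m_\mu$, and on each cell

$$W^{lm}_\mu(\theta)=U^+\circ\big((1-\chi)V^l_\lambda+\chi V^m_\lambda\big)\circ U^-.\tag{2.6}$$

Here $\chi$ is the relative position of $\theta$ in the cell, and $U^\pm$ are values at $R$ of words that depend only on $l,m,\mu$ and the cell. For $l\ne m$, they are unchanged by the substitution $(l,m,\theta)\mapsto(m,l,\mu-\theta)$.

Let $N$ be a power of two. For $h\in\mathbb D$ with $h\ge N|g_1|$ and $\theta\in\mathbb R^N$, put

$$\Lambda^{lm}_h(\theta)=W^{lm}_{h/N}(\theta_N)\circ\dots\circ W^{lm}_{h/N}(\theta_1).$$

With $\mathbf 1=(1,\dots,1)$, the path $s\mapsto\Lambda^{lm}_h(\frac sN\mathbf 1)$, $0\le s\le h$, goes from $V^l_h$ to $V^m_h$.

We say that a word $v$ *refines* a word $u$ if $|v|=|u|$ and $v$ is a power of a word $g$ such that $|g|\in\mathbb D$ and $|g|$ does not exceed any letter of $u$.

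**Lemma 2.7** *Let $v$ refine $u$, and let $\delta\in\mathbb D$ satisfy $N|g_1|\le\delta\le h$ for every letter $h$ of $v$. Then there are mappings $H_s:C\to C$, $0\le s\le|v|$, with $H_0=u[\tilde R]$ and $H_{|v|}=v[\tilde R]$, which have the following form.*

*For an interval $\Delta=[j\delta,(j+1)\delta]\subset[0,|v|]$, let $\mathcal B_\Delta$ be the set of triples $\beta=(b,l,m)$ in which $b$ is a slot of $v$ active on the interior of $\Delta$. Put $q_\beta=p_b\pi_l\pi_m$ and $s_b=s-|v_b|$. There is a mapping $\Gamma_\Delta:C^{\mathcal B_\Delta}\to C$ such that*

$$\|\Gamma_\Delta(x)-\Gamma_\Delta(x')\|\le\sum_\beta q_\beta\|x_\beta-x'_\beta\|,\tag{2.7}$$

$$H_sz=\Gamma_\Delta\Big(\big(\Lambda^{lm}_{h_b}(\tfrac{s_b}N\mathbf 1)\,v_b[\tilde R]z\big)_{\beta\in\mathcal B_\Delta}\Big),\quad\forall s\in\Delta,\ z\in C.\tag{2.8}$$

Note that $\sum_\beta q_\beta=1$ by (2.3).

*Proof* First, fix $l$. For every word $v$ whose letters are at least $\delta$, we construct a path $H^{l,v}$ from $V^l_{|v|}$ to $v[\tilde R]$. It has the form (2.7)–(2.8), but uses only the triples with this $l$, with weights $p_b\pi_m$. For a letter $h$, take $\sum_m\pi_m\Lambda^{lm}_h(\frac sN\mathbf 1)$. For a convex combination of words, take the same combination of their paths. For a product $v''v'$, take

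$$V^l_{|v''|}\circ H^{l,v'}_s\quad(s\le|v'|),\qquad H^{l,v''}_{s-|v'|}\circ v'[\tilde R]\quad(s\ge|v'|).$$

The two expressions agree at $s=|v'|$. In each case, the prefixes and weights are those of Definition 2.2.

Next, fix $g$ and argue by induction on $u$, with $v=g^{|u|/|g|}$. If $u$ is a letter, then $H^u=\sum_l\pi_lH^{l,v}$ starts at $\tilde R_{|u|}$ and has the required form. For a convex combination of words, combine their paths, all of which use the slots of the same word $v$. For a product $u''u'$, take

$$u''[\tilde R]\circ H^{u'}_s\quad(s\le|u'|),\qquad H^{u''}_{s-|u'|}\circ g^{|u'|/|g|}[\tilde R]\quad(s\ge|u'|).$$

These expressions also agree at the junction, and the induction is complete. □

## 3 Main Results

**Theorem 3.1** *Let $C$ be a nonempty, closed and convex subset of a reflexive Banach space $X$, and let $\mathcal S$ be a nonexpansive semiflow on $C$. Let $F=(F^p)$ be a family of bounded perturbations of $\mathcal S$. Then there exists $R\in\Pi(F)$ such that*

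$$R^p_h=R^p_{h/2}\circ R^p_{h/2}\quad\text{for all }p\text{ and all }h\in\mathbb D.\tag{3.1}$$

*Proof* Take $R$ from Lemma 2.5. Fix $p$ and write $R$ for $R^p$, so that still $R\in\Pi(R)$. Suppose that

$$c=\lambda_0^{-1}\|R_{\lambda_0/2}R_{\lambda_0/2}z_0-R_{\lambda_0}z_0\|>0$$

for some $\lambda_0\in\mathbb D$ and $z_0\in C$.

The set $B=\{w[R]z_0:|w|\le1\}$ is bounded. Let $M\ge1$ be a constant in (2.4) for $R$ and $B$. The mappings $w[\tilde R]$ and $W^{lm}_\mu(\theta)$ are values at $R$ of words of durations $|w|$ and $\mu$. All points at which (2.4) is used below belong to $B$. In particular, (2.6) shows that $W^{lm}_\mu(\theta)z$ is $2M$-Lipschitz in $\theta$ at the points $z$ that occur.

Put $\varepsilon_k=2^{-k}\varepsilon_0$, where $\varepsilon_0\in(0,1)$ will be chosen small in terms of $c/M$. We write $O(\varepsilon)$ for a quantity whose norm is at most an absolute constant times $M\varepsilon$.

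**Step 1.** We construct numbers $\sigma_k>0$ and random objects $(u_k,v_k,Y_k,\Phi_k)$ with the following properties.

(a) The words $u_k,v_k$ take finitely many values and have the same duration $\lambda_k$. For $k\ge1$, we have $\lambda_k\le2\varepsilon_k\sigma_k$.

(b) The mapping $Y_k:\mathbb R^k\to C$ is $2M$-Lipschitz in each variable. Its values lie in a nonrandom compact set $K_k$ and have the form $w[R]z_0$ with $|w|\le\lambda_0-\lambda_k$.

(c) The function $\Phi_k:C\to\mathbb R$ is $1$-Lipschitz. Either $v_k$ refines $u_k$, or $\Phi_k=0$.

We shall follow the quantities

$$D_k=\lambda_k^{-1}G_{\sigma_k}\big(\Phi_k\circ v_k[R]\circ Y_k-\Phi_k\circ u_k[R]\circ Y_k\big)(0),$$

$$\rho_{k,i}=\partial_iG_{\sigma_k}\big(\Phi_k\circ T(\lambda_k)\circ Y_k\big)(0),\quad1\le i\le k.$$

Thus $D_k$ is the defect per unit time measured by $\Phi_k$, and $\rho_{k,i}$ is the slope measured by $\Phi_k$ in the $i$th direction. Both are bounded by $2M$.

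Start with $\sigma_0=1$ and $Y_0=z_0$. Let $u_0$ be the letter $\lambda_0$, and let $v_0$ be the product of two letters $\lambda_0/2$. Let $\Phi_0$ be a linear functional of norm one such that $D_0=c$.

We now describe *round $k$*, which produces the objects of index $k+1$. We drop the index $k$ and denote the new objects by primes. Let $\delta$ be the least letter in any possible value of $v$. Choose a power of two $N\ge1/\varepsilon$, and then $\sigma'>0$ with

$$(N+k)\sigma'\le\varepsilon\min\{\sigma,\delta\}.\tag{3.2}$$

Put $\tilde\sigma=(\sigma^2-\sigma'^2)^{1/2}$, so that $\tilde\sigma\ge\sigma/2$. Apply Lemma 2.6 to all possible values of $u$ and $v$, the set $K_k$ and the number $\varepsilon$, requiring $|g_1|\le\varepsilon\sigma'$. Then $N|g_1|\le\delta$. None of these choices is random.

Given the earlier rounds, draw the following independently:

- a centered Gaussian vector $\zeta\in\mathbb R^k$ with covariance $\tilde\sigma^2I$;
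- a slot $b$ of $v$ with probability $p_bh_b/\lambda$, followed by $s_b$ uniform in $[0,h_b]$;
- two independent indices $l,m$ with law $\pi$;
- an integer $n$ uniform in $\{2,\dots,N\}$;
- a standard Gaussian vector $\eta\in\mathbb R^N$.

Write $\mu=h_b/N$, $W=W^{lm}_\mu$ and $\theta_j=s_b/N+\sigma'\eta_j$. If $\theta_n\in(0,\mu)$, let $U^\pm$ be the mappings in (2.6) for the cell containing $\theta_n$, which is almost surely unique. Otherwise, let $U^-=I$. For $x\in\mathbb R$ and $\xi\in\mathbb R^k$, define

$$L_x=U^-\circ W(\tfrac{s_b}N+x)\circ W(\theta_{n-2})\circ\dots\circ W(\theta_1)\circ v_b[\tilde R],\qquad Y'(\xi,x)=L_xY(\zeta+\xi).\tag{3.3}$$

Put $\lambda'=\lambda_{lm}$ and $u'=g_{\min(l,m)}$. Let $v'$ be the power of $g_{\max(l,m)}$ of duration $\lambda'$. If $l\ne m$, then $v'$ refines $u'$.

The mapping $L_x$ is the value at $R$ of a word whose duration $\tau_k$ does not depend on $x$, and

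$$\tau_k+\lambda_{k+1}\le\lambda_k.\tag{3.4}$$

Properties (a) and (b) follow. For the compactness in (b), note that there are finitely many discrete choices and that $W$ is constant on each side of $[0,\mu]$.

It remains to define $\Phi'$. By (2.3), the time $s=|v_b|+s_b$ is uniform in $[0,\lambda]$. Given $s$, the triple $\beta=(b,l,m)$ has law $(q_\beta)$ on $\mathcal B_\Delta$, where $\Delta$ is the interval of the $\delta$-grid containing $s$. Assume that $v$ refines $u$, and use Lemma 2.7. For every triple $\beta\in\mathcal B_\Delta$, put

$$x_\beta(\xi,\theta)=\Lambda^{lm}_{h_b}(\theta)\,v_b[\tilde R]Y(\xi),\qquad o_\beta=(\zeta,\tfrac{s_b}N\mathbf 1)\in\mathbb R^{k+N}.$$

Take auxiliary standard Gaussian vectors $\gamma_\beta\in\mathbb R^{k+N}$, independent of each other and of all other variables. For the chosen triple $\beta$, let

$$\Psi(z)=q_\beta^{-1}\Phi(\Gamma_\Delta(\mathbf x)),$$

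where $\mathbf x$ has coordinate $z$ at $\beta$, and coordinate $x_{\beta'}(o_{\beta'}+\sigma'\gamma_{\beta'})$ at each $\beta'\ne\beta$. By (2.7), $\Psi$ is $1$-Lipschitz. It does not depend on $n$ or $\eta$. If $l\ne m$ and $\theta_n\in(0,\mu)$, set

$$\Phi'=\Psi\circ W(\theta_N)\circ\dots\circ W(\theta_{n+1})\circ U^+.$$

In every other case, including the case where $v$ does not refine $u$, set $\Phi'=0$. This gives (c).

**Step 2.** Let $\mathbb E'$ denote expectation over round $k$, given the earlier rounds. Put $\kappa=1$ if $l\le m$, and $\kappa=-1$ otherwise. We show that

$$\mathbb E'\rho'_i=\rho_i+O(\varepsilon)\quad(i\le k),\qquad\mathbb E'\rho'_{k+1}=D+O(\varepsilon),\qquad\mathbb E'(\kappa D')=D+O(\varepsilon).\tag{3.5}$$

If $v$ does not refine $u$, all these quantities vanish. Otherwise, put $f(s,\xi)=\Phi(H_sY(\xi))$. For $s\in\Delta$, let

$$\tilde f(s,\zeta)=\mathbb E_\gamma\,\Phi\Big(\Gamma_\Delta\big((x_\beta(o_\beta+\sigma'\gamma_\beta))_{\beta\in\mathcal B_\Delta}\big)\Big).$$

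By (2.2), (2.7), (2.8) and (3.2), on each $\Delta$ we have

$$|\tilde f(s,\cdot)-G_{\sigma'}f(s,\cdot)|\le4M\varepsilon\min\{\sigma,\delta\}.\tag{3.6}$$

The path $H_sY(\xi)$ is $2M$-Lipschitz in $s$, so it stays within $3M\lambda$ of $T(\lambda)Y(\xi)$. Hence (2.1), (3.6) and (a) give

$$\mathbb E'\partial_{\zeta_i}\tilde f(s,\zeta)=\rho_i+O(\varepsilon),\quad i\le k.$$

Next, integrate $\partial_s\tilde f$ over each $\Delta$ and use (3.6) at its two endpoints. The values of $G_{\sigma'}f$ telescope. By Lemma 2.6(ii),

$$\mathbb E'\partial_s\tilde f(s,\zeta)=\lambda^{-1}G_\sigma\big(f(\lambda,\cdot)-f(0,\cdot)\big)(0)+O(\varepsilon)=D+O(\varepsilon).$$

We compute the same derivatives in a second way. The Gaussian average defining $\tilde f$ is a smooth function of the separate variables $(o_\beta)_{\beta\in\mathcal B_\Delta}$. Put $\varphi=\Psi\circ x_\beta$. The gradient of this average with respect to $o_\beta$ is $q_\beta\mathbb E_\gamma\nabla G_{\sigma'}\varphi(o_\beta)$. Since $\beta$ has conditional law $(q_\beta)$, the chain rule yields

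$$\mathbb E'\partial_{\zeta_i}\tilde f=\mathbb E'\partial_{\xi_i}G_{\sigma'}\varphi(o_\beta),\qquad\mathbb E'\partial_s\tilde f=\frac1N\sum_{j=1}^N\mathbb E'\partial_{\theta_j}G_{\sigma'}\varphi(o_\beta).$$

Each of these partial derivatives is bounded by $2M$. The integer $n$ is independent of $(\varphi,o_\beta)$, and each of $n-1$ and $n$ is uniform on all but one of the $N$ indices. Therefore

$$\begin{aligned}\mathbb E'\partial_{\xi_i}G_{\sigma'}\varphi(o_\beta)&=\rho_i+O(\varepsilon),\\ \mathbb E'\partial_{\theta_{n-1}}G_{\sigma'}\varphi(o_\beta)&=D+O(\varepsilon),\\ \mathbb E'\partial_{\theta_n}G_{\sigma'}\varphi(o_\beta)&=D+O(\varepsilon).\end{aligned}\tag{3.7}$$

The event $l=m$ has probability at most $\varepsilon$. Since $s_b/N$ is uniform in $[0,\mu]$, the event $\theta_n\notin(0,\mu)$ has probability at most $N\sigma'/\delta\le\varepsilon$. Outside these events, (2.4) and (2.6) give, for all $(\xi,x)$,

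$$\big|\varphi(\zeta+\xi,\theta_1,\dots,\theta_{n-2},\tfrac{s_b}N+x,\theta_n,\dots,\theta_N)-\Phi'(T(\lambda')Y'(\xi,x))\big|\le M\lambda'\le M\varepsilon\sigma'.$$

Apply (2.1) in the variables $(\xi,x)$ and average over the other variables. The first two lines of (3.7) become the first two assertions of (3.5).

For the third assertion, let $\bar\varphi$ be obtained from $\varphi$ by linear interpolation in its $n$th $\theta$-variable between the endpoints of each cell. Then $|\bar\varphi-\varphi|\le2M\lambda'$. By (2.1), we may replace $\varphi$ by $\bar\varphi$ in the last line of (3.7). The corresponding partial derivative of $\bar\varphi$ vanishes if $l=m$ or $\theta_n\notin[0,\mu]$. Otherwise, at the point displayed above, it equals

$$\big[\Phi'(V^m_{\lambda'}Y'(\xi,x))-\Phi'(V^l_{\lambda'}Y'(\xi,x))\big]/\lambda'.$$

The Gaussian average of this expression in $(\xi,x)$ is $\kappa D'$. This proves (3.5).

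Let $\kappa_0=1$, and let $\kappa_k$ be the product of the signs $\kappa$ from rounds $0,\dots,k-1$. The errors in (3.5) are summable, so $\mathbb E(\kappa_kD_k)=c+O(\varepsilon_0)$ and $\mathbb E(\kappa_{i-1}\rho_{k,i})=c+O(\varepsilon_0)$. We fix $\varepsilon_0$ so small that

$$\mathbb E(\kappa_{i-1}\rho_{k,i})\ge c/2,\quad\forall\,1\le i\le k.\tag{3.8}$$

**Step 3.** We attach a limit vector to each direction. Let $\Omega$ be the probability space of all the variables drawn. Let $\mathcal F_k$ be generated by rounds $0,\dots,k-1$, and write $\zeta_k$ for the vector $\zeta$ of round $k$.

The law of $(b,s_b,l,m,n,\eta)$ in a round depends on the past only through $v$, which is determined by the unordered pair $\{l,m\}$ of the preceding round. Hence $\zeta_k$ is independent of the $\sigma$-algebra $\mathcal G_k$ generated by all variables, from all rounds, other than $\zeta_k,\zeta_{k+1},\dots$.

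Put $t_k=\sum_{j\ge k}\tau_j$. This number is $\mathcal G_0$-measurable, and $t_k\le\lambda_k$ by (3.4). Define

$$y_{k,i}=\partial_iG_{\sigma_k}\big(T(t_k)\circ Y_k\big)(0)\in X,\quad1\le i\le k.$$

These vectors are strongly $\mathcal G_k$-measurable, because $(t,z)\mapsto T(t)z$ is continuous on $(0,1]\times K_k$ and on $\{0\}\times K_k$. Their norms are at most $2M$.

With $L_x$ from round $k$, let $Z_k(\xi)\in C$ be the average of $T(t_{k+1})L_xY_k(\xi)$ over a centered Gaussian $x$ of variance $\sigma_{k+1}^2$. The mapping $Z_k$ is $\mathcal G_k$-measurable and $2M$-Lipschitz in each variable. By (2.4) and (3.3),

$$\|Z_k-T(t_k)\circ Y_k\|\le M\lambda_k,\qquad y_{k+1,i}=\partial_iG_{\sigma_{k+1}}Z_k(\zeta_k)\quad(i\le k).\tag{3.9}$$

It follows from (2.1) and (a) that

$$\mathbb E(y_{k+1,i}\mid\mathcal G_k)=\partial_iG_{\sigma_k}Z_k(0)=y_{k,i}+O(\varepsilon_k).$$

Thus $(y_{k,i})_{k\ge i}$ is the sum of a uniformly bounded martingale and a uniformly convergent sequence. By Lemma 2.1(i), it converges in $L^2(\Omega;X)$ to some $y_i$ with $\|y_i\|\le2M$.

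**Step 4.** We show that $\kappa_{i-1}y_i\to0$ weakly in $L^2(\Omega;X)$. Fix $i$. The $i$th variable is created in round $i-1$. Consider the transformation of $\Omega$ that makes the substitution

$$(l,m,s_b,\eta)\mapsto(m,l,h_b-s_b,-\eta)$$

in that round, and changes the sign of the $i$th coordinate of every $\zeta_k$ with $k\ge i$. It preserves the probability measure, since it does not change $v_i$. It also fixes the variables generating $\mathcal F_{i-1}$.

Suppose that $l\ne m$ in round $i-1$. The substitution replaces each $\theta_j$ by $\mu-\theta_j$. By (2.5), it replaces $L_x$ by $L_{-x}$ in that round. The mappings $L_x$ of later rounds and the times $t_k$, $k\ge i$, are unchanged. By (3.3) and induction, each $Y_k$ with $k\ge i$ is replaced by its reflection in the $i$th variable. Hence $y_{k,i}$ changes sign.

If $l=m$, then $Y_k$ does not depend on its $i$th variable, and $y_{k,i}=0$. We conclude that

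$$\mathbb E(y_i\mid\mathcal F_{i-1})=0.$$

Since $\kappa_{i-1}$ is $\mathcal F_{i-1}$-measurable, every $\phi\in L^2(\Omega;X^*)$ satisfies

$$\mathbb E\langle\kappa_{i-1}y_i,\phi\rangle=\mathbb E\big\langle\kappa_{i-1}y_i,\ \phi-\mathbb E(\phi\mid\mathcal F_{i-1})\big\rangle\longrightarrow0$$

by Lemma 2.1(iii). Weak convergence follows from Lemma 2.1(ii).

**Step 5.** By Mazur's theorem, there are numbers $\alpha_1,\dots,\alpha_d\ge0$ with sum $1$ such that

$$\mathbb E\Big\|\sum_{i=1}^d\alpha_i\kappa_{i-1}y_i\Big\|<c/4.\tag{3.10}$$

Let $k\ge d$. Let $e\in\mathbb R^k$ have coordinates $e_i=\alpha_i\kappa_{i-1}$ for $i\le d$, and $e_i=0$ otherwise. Put

$$\psi=\Phi_k\circ T(\lambda_k-t_k)\circ G_{\sigma_{k+1}}Z_k.$$

Both $e$ and $\psi$ are $\mathcal G_k$-measurable. By (2.2), (3.2), (3.9) and (a),

$$\big|\psi-G_{\sigma_{k+1}}(\Phi_k\circ T(\lambda_k)\circ Y_k)\big|\le M\lambda_k+4Mk\sigma_{k+1}\le6M\varepsilon_k\sigma_k.$$

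Apply (2.1) with the number $\tilde\sigma$ of round $k$. Since $\Phi_k\circ T(\lambda_k-t_k)$ is $1$-Lipschitz, we get

$$\sum_ie_i\rho_{k,i}=\partial_eG_{\tilde\sigma}\psi(0)+O(\varepsilon_k)\le\mathbb E\Big(\big\|\partial_eG_{\sigma_{k+1}}Z_k(\zeta_k)\big\|\ \Big|\ \mathcal G_k\Big)+O(\varepsilon_k).$$

Taking expectations and using (3.8) and (3.9), we obtain

$$\frac c2\le\mathbb E\Big\|\sum_{i=1}^d\alpha_i\kappa_{i-1}y_{k+1,i}\Big\|+O(\varepsilon_k).$$

Letting $k\to\infty$ contradicts (3.10). Therefore (3.1) holds. □

We now apply Theorem 3.1 to perturbations that pull towards an anchor $a$. The fixed points of the resulting semigroups satisfy the resolvent identity.

**Theorem 3.2** *Let $X$, $C$ and $\mathcal S$ be as in Theorem 3.1. Let $F^{r,a}$, for $r>0$ and $a\in C$, be bounded perturbations of $\mathcal S$ satisfying the following conditions:*

(C1) *$\|F^{r,a}_hz-F^{r,a'}_hz'\|\le e^{-h/r}\|z-z'\|+(1-e^{-h/r})\|a-a'\|$;*

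(C2) *whenever $T(t)y\to y$ as $t\to0$, we have $h^{-1}(F^{r,a}_hz-T(h)z)\to(a-y)/r$ as $h\to0$ and $z\to y$.*

*Let $R=(R^{r,a})$ be given by Theorem 3.1. Then the mappings $R^{r,a}_h$, $h\in\mathbb D$, have a unique common fixed point $J_ra$. Each $J_r:C\to C$ is nonexpansive, $T(t)J_ra\to J_ra$ as $t\to0$, and*

$$J_q\Big(\frac qra+\Big(1-\frac qr\Big)J_ra\Big)=J_ra,\quad\forall\,0<q\le r,\ a\in C.\tag{3.11}$$

*Proof* By induction, (C1) holds for words, with $h$ replaced by their duration. Hence it holds for $R$. Each $R^{r,a}_h$ is thus a strict contraction, and $R^{r,a}_1=(R^{r,a}_h)^{1/h}$ by (3.1). So these mappings have the same unique fixed point $y=J_ra$. Applying (C1) for $R$ at two such fixed points gives $\|J_ra-J_ra'\|\le\|a-a'\|$.

Since $R^{r,a}$ is a bounded perturbation, there is $M$ with $\|T(h)y-y\|\le Mh$ for $h\in\mathbb D$. By subadditivity and continuity on $(0,\infty)$, we have $\|T(t)y-y\|\le Mt$ for all $t$.

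Finally, put $a'=y+(q/r)(a-y)$, so that $(a'-y)/q=(a-y)/r$. By (C2),

$$h^{-1}\|F^{q,a'}_hz-F^{r,a}_hz\|\to0\quad\text{as }h\to0,\ z\to y.$$

In a word $w$ of duration $t$, all letters are at most $t$. By (2.4), the points $w_b[F^{r,a}]y$ tend to $y$ as $t\to0$, uniformly in $w$ and $b$. Lemma 2.3 therefore gives

$$\|w[F^{q,a'}]y-w[F^{r,a}]y\|\le t\,\nu(t),$$

where $\nu(t)$ does not depend on $w$ and tends to $0$ as $t\to0$. Passing to $R$, we obtain $\|R^{q,a'}_hy-y\|\le h\nu(h)$. By (3.1), $\|R^{q,a'}_1y-y\|\le\nu(h)$ for all $h\in\mathbb D$. Hence $y=J_qa'$. □

The generation theorem follows from a suitable choice of $F^{r,a}$. The comparison function in the last part of the proof goes back to Miyadera and Oharu [14].

**Theorem 3.3** *Let $C$ be a nonempty, closed and convex subset of a reflexive Banach space $X$, and let $\mathcal S=\{T(t):t\ge0\}$ be a nonexpansive semigroup on $C$. Then there is an accretive operator $A$ such that*

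$$\overline{D(A)}=C\subset\bigcap_{r>0}R(I+rA),\qquad A^{-1}0=Fix(\mathcal S),$$

*and*

$$T(t)x=\lim_{n\to\infty}\Big(I+\frac tnA\Big)^{-n}x,\quad\forall x\in C,\ t>0,\tag{3.12}$$

*uniformly for bounded $t$. Moreover, $\|T(t)x-x\|\le t\|u\|$ for $(x,u)\in A$. If $C=X$, then $A$ is $m$-accretive.*

*Proof* Define

$$F^{r,a}_hz=e^{-h/r}T(h)z+\frac1r\int_0^he^{-s/r}T(s)a\,ds\in C.$$

Condition (C1) is immediate. The identity

$$F^{r,a}_hz-T(h)z=\frac1r\int_0^he^{-s/r}\big(T(s)a-T(h)z\big)\,ds$$

shows that these systems are bounded perturbations satisfying (C2). Let $J_r$ be given by Theorem 3.2, and put

$$A=\Big\{\Big(J_ra,\frac{a-J_ra}r\Big):r>0,\ a\in C\Big\}.$$

We first check that $A$ is accretive. By (3.11), each $(x,u)\in A$ satisfies $x+qu\in C$ and $x=J_q(x+qu)$ for all small $q>0$. Since $J_q$ is nonexpansive, (1.1) holds for small parameters, and then for all parameters by convexity. By construction, $D(A)\subset C\subset R(I+rA)$ and $(I+rA)^{-1}=J_r$ on $C$.

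Next, we compare $J_r$ with the semigroup. Every word $w$ of duration $t$ satisfies

$$\|w[F^{r,a}]z-T(t)x\|\le e^{-t/r}\|z-x\|+\frac1r\int_0^te^{-(t-s)/r}\|a-T(s)x\|\,ds$$

for all $z,x\in C$. For a letter $h$, this follows from $\|T(s)a-T(h)x\|\le\|a-T(h-s)x\|$. The inequality is preserved by products and convex combinations. It passes to $R^{r,a}_h$, and then to the powers of this mapping. Taking $z=J_ra$ gives

$$\|J_ra-T(t)x\|\le e^{-t/r}\|J_ra-x\|+\frac1r\int_0^te^{-(t-s)/r}\|a-T(s)x\|\,ds\tag{3.13}$$

for dyadic rational $t$, and by continuity for all $t\ge0$.

With $x=a$ and $t=r$, inequality (3.13) yields

$$(1-e^{-1})\|J_ra-a\|\le2\max_{0\le s\le r}\|T(s)a-a\|.$$

Thus $\overline{D(A)}=C$ and $Fix(\mathcal S)\subset A^{-1}0$. With $x=J_ra$ and $u=(a-x)/r$, it yields $\limsup_{t\to0}t^{-1}\|T(t)x-x\|\le\|u\|$. By subadditivity, $\|T(t)x-x\|\le t\|u\|$ for all $t$. In particular, $A^{-1}0\subset Fix(\mathcal S)$.

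Finally, we prove (3.12). Fix $(x,u)\in A$ and $r>0$, and put $d_n(t)=\|J_r^nx-T(t)x\|$. Accretivity gives $\|J_rx-x\|\le r\|u\|$, so $d_n(0)\le nr\|u\|$. We also know that $d_0(t)\le t\|u\|$. By (3.13),

$$d_n(t)\le e^{-t/r}d_n(0)+\frac1r\int_0^te^{-(t-s)/r}d_{n-1}(s)\,ds.$$

The functions $\phi_n(t)=((nr-t)^2+rt)^{1/2}$ satisfy $\phi_n(0)=nr$, $\phi_0(t)\ge t$ and

$$r\phi_n'+\phi_n=\frac{\phi_n^2+\phi_{n-1}^2}{2\phi_n}\ge\phi_{n-1},\quad n\ge1.$$

By induction, $d_n\le\|u\|\phi_n$. Taking $r=t/n$, we obtain

$$\|J_{t/n}^nx-T(t)x\|\le\frac{t\|u\|}{\sqrt n}.$$

This proves (3.12) on $D(A)$. It extends to $C$ by density and nonexpansiveness. □

*Remark 3.4* The operator $A$ satisfies (1.2), and its zeros are the common fixed points of $\mathcal S$. Hence, in a reflexive space, every result on zeros of accretive operators under (1.2) applies to $Fix(\mathcal S)$. In particular, if the duality mapping is weakly continuous and $Fix(\mathcal S)\ne\emptyset$, then $A$ meets the hypotheses of Theorems 3.2 and 3.3 of [19], with no regularity or compactness assumption on $\mathcal S$. The iterations in those theorems use $J_{r_n}$ rather than $T(t_n)$.

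## 4 Application to Infinitesimal Generators

The *infinitesimal generator* of a nonexpansive semigroup is the mapping $x\mapsto\lim_{t\to0^+}t^{-1}(T(t)x-x)$, defined where this limit exists in norm. In a nonreflexive space, its domain may be empty [5]. Theorem 3.3 extends Kōmura's theorem [11] from Hilbert spaces to reflexive spaces.

**Theorem 4.1** *Let $C$ be a nonempty, closed and convex subset of a reflexive Banach space, and let $\mathcal S$ be a nonexpansive semigroup on $C$. Then the points with Lipschitz orbits are dense in $C$, and so is the domain of the infinitesimal generator. No other nonexpansive semigroup on $C$ has the same infinitesimal generator.*

*Proof* The orbit of each $x\in D(A)$ is Lipschitz by Theorem 3.3. Since $X$ is reflexive, it is differentiable almost everywhere. Thus $T(t)x$ lies in the domain of the generator for almost every $t$. Letting $t\to0$ and using $\overline{D(A)}=C$ proves density.

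Suppose that $\{\hat T(t)\}$ has the same generator. Let $x(t)$ and $\hat x(t)$ be Lipschitz orbits of the two semigroups. For almost every $t$, we have $\hat x(t+h)=T(h)\hat x(t)+o(h)$ as $h\to0^+$. Hence the Lipschitz function $\|x(t)-\hat x(t)\|$ has nonpositive derivative almost everywhere. Therefore $\|T(t)x(0)-\hat T(t)\hat x(0)\|\le\|x(0)-\hat x(0)\|$. Both sets of initial points are dense in $C$, so $T(t)=\hat T(t)$. □

## 5 Application to Sunny Nonexpansive Retractions

A set $D\subset C$ is a *nonexpansive retract* of $C$ if there is a nonexpansive mapping $Q:C\to D$ that fixes every point of $D$. A retraction $P$ is *sunny* if $P(Pa+t(a-Pa))=Pa$ whenever $t\ge0$ and $Pa+t(a-Pa)\in C$. The set $D$ in the next theorem need not be convex.

**Theorem 5.1** *Let $C$ be a nonempty, closed and convex subset of a reflexive Banach space $X$, and let $D$ be a nonexpansive retract of $C$. Then there is a retraction $P:C\to D$ that is firmly nonexpansive, that is,*

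$$\|Pa-Pa'\|\le\|(1-q)(Pa-Pa')+q(a-a')\|,\quad\forall a,a'\in C,\ 0<q\le1.\tag{5.1}$$

*If $X$ is also smooth, then $P$ is sunny, and $Pa$ is the only point $y\in D$ such that*

$$\langle a-y,J(z-y)\rangle\le0,\quad\forall z\in D.\tag{5.2}$$

*Proof* Let $Q:C\to D$ be a nonexpansive retraction. Then $T(0)=I$ and $T(t)=Q$ for $t>0$ define a nonexpansive semiflow. The systems

$$F^{r,a}_hz=e^{-h/r}Qz+(1-e^{-h/r})a$$

are bounded perturbations of it and satisfy (C1). We have $T(t)y\to y$ as $t\to0$ exactly when $y\in D$, and (C2) follows.

By Theorem 3.2, the mappings $J_r$ are nonexpansive and take their values in $D$. If $a\in D$, then every $w[F^{r,a}]$ fixes $a$, so $J_ra=a$. Thus $P=J_1$ is a retraction onto $D$. By (3.11), $Pa=J_q((1-q)Pa+qa)$, which gives (5.1).

Now let $X$ be smooth. Put $y=Pa$ and take $a'=z\in D$ in (5.1). We get $\|y-z\|\le\|y-z+q(a-y)\|$. Differentiation at $q=0$ gives (5.2). If $y'\in D$ also satisfies (5.2), we test each inequality at the other point and add, obtaining $\|y-y'\|^2\le0$. Finally, (5.2) remains true when $a$ is replaced by $y+t(a-y)$ with $t\ge0$. By uniqueness, $P$ is sunny. □

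## 6 Application to Variational Inequalities

A mapping $f:C\to C$ is a *Meir–Keeler contraction* if for every $\varepsilon>0$ there is $\delta>0$ such that $\varepsilon\le\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$. Such a mapping has a unique fixed point [13].

**Theorem 6.1** *Let $C$ be a nonempty, closed and convex subset of a smooth reflexive Banach space. Let $D$ be a nonexpansive retract of $C$, and let $f:C\to C$ be a Meir–Keeler contraction. Then the variational inequality (1.5) has exactly one solution.*

*Proof* By Theorem 5.1, a point $x^*$ solves (1.5) if and only if $x^*=Pf(x^*)$. Since $P$ is nonexpansive, $P\circ f$ is a Meir–Keeler contraction. It therefore has exactly one fixed point. □

To apply this to fixed point sets, we use two further results. Bruck [3] proved the following for a nonexpansive self-mapping $S$ of a closed convex subset $C$ of a reflexive space. If $Fix(S)\ne\emptyset$, and $S$ has a fixed point in every nonempty bounded closed convex $S$-invariant subset of $C$, then $Fix(S)$ is a nonexpansive retract of $C$. The preprint [15] proves that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive space has a fixed point.

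**Corollary 6.2** *Let $C$ be a nonempty, closed and convex subset of a smooth reflexive Banach space. Let $D$ be a nonempty set of one of the following kinds:*

(1) *$D=Fix(S)$ for a nonexpansive mapping $S:C\to C$;*

(2) *$D=A^{-1}0$ for an accretive operator $A$ satisfying (1.2);*

(3) *$D=Fix(\mathcal S)$ for a nonexpansive semigroup $\mathcal S$ on $C$.*

*Then $D$ is a sunny nonexpansive retract of $C$, and (1.5) has exactly one solution for every Meir–Keeler contraction $f:C\to C$.*

*Proof* In case (1), $D$ is a nonexpansive retract by the two results just quoted, so Theorems 5.1 and 6.1 apply. Case (2) reduces to case (1) with $S=J_1$ restricted to $C$. Case (3) reduces to case (2) by Theorem 3.3. □
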